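\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{obs}[thm]{Observation}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\PAR}{\mathsf{PAR}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\imp}{\operatorname{imp}}

\begin{document}

\title{A Zero-One Law for Approximate Privacy:\\ Boolean Functions of Independent Inputs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Chor and Kushilevitz proved that a Boolean function that can be computed with perfect privacy against half of $n$ parties is an exclusive-or of local functions, and hence is private against every coalition. We ask what can be computed when a coalition may learn a bounded amount beyond the output, as measured by an $n$-party version of the \emph{privacy-approximation ratio} (PAR) of Feigenbaum, Jaggard, and Schapira.

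We answer this question for Boolean functions of independent inputs, computed by semi-honest parties over private channels, with error measured under the input distribution. Suppose that some protocol has error $\epsilon$ and average-case PAR at most $2^L$ against coalitions of at most $\lceil n/2\rceil$ parties. We show that, up to error $O(\epsilon)$, the function is determined by the approximate values of $M=2^{O((L+1)^2/\epsilon^3)}$ sums modulo $1$ of locally computed numbers. The bound depends neither on $n$ nor on the input lengths. It follows that one noisy secure summation computes the function with error $O(\epsilon)$ and PAR at most $(2n/h)^M$ against every coalition that leaves $h$ parties honest. Thus bounded PAR against $50\%$ of the parties implies bounded PAR against $99\%$. Polynomial growth in $n/h$ is unavoidable, the number of sums must be exponential in $L$, and for correlated inputs the law fails at every threshold.
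\end{abstract}

\section{Introduction}

Elections, public projects, and markets combine the private data of many participants. If a majority of them can be trusted not to collude, any function of the data can be computed with perfect privacy and without cryptographic assumptions~\cite{BGW,CCD}. Otherwise, very few yes-or-no decisions can be. The \emph{zero-one law} of Chor and Kushilevitz~\cite{CK} says that the only Boolean functions that are private against $\lceil n/2\rceil$ of the $n$ parties have the form $f_1(x_1)\oplus\cdots\oplus f_n(x_n)$. Secure summation computes these privately against any coalition.

Feigenbaum, Jaggard, and Schapira~\cite{FJS} argued that a mechanism designer should not have to rely on an honest majority, and that a loss of privacy should be measured when it cannot be avoided. Their privacy-approximation ratio (PAR) is the factor by which a protocol shrinks the set of inputs that an observer considers possible. They found that basic two-party problems have small average-case PARs under the uniform distribution, and they posed the extension to $n$ parties as an open problem.

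With many parties, the basic question is how much a bounded loss of privacy buys. It might admit many new kinds of protocols, and each bound on the coalition size might give a different class of functions. We show that, for Boolean functions of independent inputs and up to a small probability of error, neither happens. There is still only one threshold, at one half. Above it, one kind of protocol suffices: the parties securely add vectors to which they have added a little noise.

\subsection{Our Approach}

Suppose that $n$ taxpayers have independent, uniform $k$-bit values for a bridge, which is to be built if the total value covers the cost. Secure summation tells a coalition the exact total of the others, so the loss of privacy grows with $n$ and $k$. Now let each taxpayer first perturb his value, so that the combined noise is one percent of the standard deviation of the total. The decision rarely changes. A coalition of half the taxpayers learns only about two digits of the others' total, however large $n$ and $k$ are.

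The same works for sums modulo $1$, for several sums at once, and for summands that are arbitrary functions of the parties' inputs. We call a description of a function by a few such sums, each needed only to low precision, a \emph{sum representation}. Our task is to extract a sum representation from an arbitrary protocol with small PAR.

If we divide the parties into two halves, such a protocol shows that the resulting matrix of the function is close to one of low rank. Under perfect privacy the matrix of signs has rank exactly one, and the factorizations for different cuts are easily combined. Here the rank is larger and each factorization has an error. An argument that splits off the parties one by one would pay that error $n$ times.

We instead treat the function as a unit vector in a tensor product. We first show that many blocks of parties can be compressed at once while paying the error only a constant number of times. We then write the function's dependence on half of the parties as a mixture of vectors in which a small random block nearly factors out. Each of these vectors differs from a product of one-party functions in only boundedly many coordinates at a time, and so is determined by boundedly many products. Logarithms turn the products into sums.

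\subsection{Our Findings}

Our main result is Theorem~\ref{thm:main}. Let $f$ be a Boolean function of independent inputs. Suppose that a protocol computes $f$ with error $\epsilon$ and leaks at most $L$ bits beyond the output to each coalition of at most $\lceil n/2\rceil$ parties; average-case PAR at most $2^L$ is enough for this. Then $f$ has a sum representation of size $M=2^{O((L+1)^2/\epsilon^3)}$ and error $O(\epsilon)$. It also has a two-round protocol with error $O(\epsilon)$ whose PAR is at most $(2n/h)^M$ whenever $h$ parties are honest. The original protocol may be randomized and arbitrarily long.

The main step is a structure theorem that makes no reference to privacy (Theorem~\ref{thm:structure}). If a Boolean function of independent inputs is within squared distance $\epsilon$ of rank $r$ across a random balanced cut, then it has a sum representation with error $O(\epsilon)$ whose size, for fixed $\epsilon$, is quasi-polynomial in $r$.

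We also establish three limits of the law. The PAR must in general grow polynomially in $n/h$. The size of the representation must in general be exponential in $L$. With correlated inputs, the best PAR can jump from $1$ to $2^{\Omega(k)}$ between coalition sizes $t$ and $t+1$, for each $\lceil n/2\rceil\le t\le n-2$. We do not know whether the exponential dependence on $L$ is needed in the bound on PAR, and we make no claim of computational efficiency.

\subsection{Related Work}

\subsubsection{Approximate Privacy}

Bar-Yehuda \emph{et al.}~\cite{BCKO} and Klauck~\cite{Klauck} measured the information that two-party protocols reveal. Ada \emph{et al.}~\cite{Ada} related PARs to information cost and proved tradeoffs with communication. Kerenidis, Lauri\`ere, and Xiao~\cite{KLX} extended PARs to randomized protocols with error, and our definition follows theirs. Comi \emph{et al.}~\cite{Comi} considered PARs for several parties who broadcast answers to range queries. These works do not treat coalitions in a network of private channels.

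\subsubsection{Privacy Without an Honest Majority}

The zero-one law extends to three output values~\cite{Kreitz} but not to large ranges~\cite{CGK}. Chor and Kushilevitz also allowed small statistical deviations from perfect privacy, which is much stricter than allowing a few bits to leak. Halevi \emph{et al.}~\cite{HIKR} let a large coalition learn the function obtained by fixing the honest inputs. That notion restricts the kind of leakage, whereas we restrict its amount.

\subsubsection{Structure from Low Complexity Across Cuts}

The closest earlier result is Szegedy's theorem~\cite{Szegedy} that functions with bounded \emph{deterministic, errorless} communication complexity across all cuts are computed by programs over bounded commutative monoids. Theorem~\ref{thm:structure} is an average-case counterpart. It covers functions such as majority, whose errorless complexity is unbounded. Reductions to linear sketches~\cite{LNW,HLY} start from a function of a sum in a given group, while we have to find the group. Bhangale \emph{et al.}~\cite{BKLM} proved inverse theorems for their swap norm, which is also an average over random cuts. Under a weaker hypothesis than ours, they obtain \emph{correlation} with a product function after a random restriction, or with a low-degree multiple of one. We need an approximation of the whole function, with no low-degree factor.

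Our proof adapts several known ideas. Lemma~\ref{lem:two} is a robust form of a rank inequality of Cadney \emph{et al.}~\cite{CHLW}. Lemma~\ref{lem:mix} uses conditioning to remove correlations~\cite{RT}, in the form that Brand\~ao and Harrow~\cite{BH} applied to quantum states. Lemma~\ref{lem:test} is the soundness of the product test of Harrow and Montanaro~\cite{HarM}, proved by the induction of Soleimanifar and Wright~\cite{SW}. Lemma~\ref{lem:common} is an agreement argument in the spirit of direct-product testing~\cite{DS}.

\subsection{Paper Outline}

Section~\ref{sec:model} gives the model. Section~\ref{sec:par} defines PARs for coalitions and analyzes noisy summation. Section~\ref{sec:law} derives the zero-one law from the structure theorem, which is proved in Section~\ref{sec:structure}. Section~\ref{sec:lower} contains the lower bounds, and Section~\ref{sec:discussion} lists open questions.

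\section{The $n$-Party Communication Model}\label{sec:model}

There are $n\ge2$ parties, and party $i\in[n]$ holds an input from a finite set $\mathcal X_i$. The input vector $X$ is drawn from a distribution $\mu$. Except in Section~\ref{ssec:correlated}, $\mu=\mu_1\times\cdots\times\mu_n$ is a product distribution, and we discard inputs of probability zero. Boolean functions take values in $\{-1,1\}$. We write $\log$ for the logarithm to base $2$.

The parties have private coins and communicate over pairwise private channels for a finite number of rounds. They follow the protocol. At the end, party $1$ computes an output. (In the protocol that we construct, every party can do so.) The \emph{error} of the protocol is the probability, over $X$ and the coins, that the output differs from $f(X)$.

\begin{definition}[Coalitions, views]
A \emph{coalition} is a nonempty proper subset $T\subset[n]$. The parties in $S=[n]\setminus T$ are \emph{honest}. The \emph{view} $V_T$ consists of the inputs and coins of the parties in $T$ and all messages that they send or receive.
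\end{definition}

We use the standard rectangle property. Partition the parties into blocks, and let $C$ consist of the output and all messages between different blocks. Then $\Pr[C=c\mid X=x]$ is a product of one factor for each block, depending only on $c$ and that block's inputs. For a product distribution, the blocks' inputs are therefore independent given $C$.

\section{Privacy-Approximation Ratios for Coalitions}\label{sec:par}

\subsection{Average-Case PARs}

\begin{definition}[Average-case PAR and leakage]
For a protocol for $f$ and a coalition $T$, consider the ratio
\[
R_T=\frac{\Pr[X_S\mid V_T,f(X)]}{\Pr[X_S\mid X_T,f(X)]},
\]
evaluated at the actual input and view. The \emph{average-case PAR with respect to $T$} is $\PAR_T=\E[R_T]$. The \emph{leakage to $T$} is
\[
L_T=\E[\log R_T]=I(X_S;V_T\mid X_T,f(X)).
\]
\end{definition}

For a deterministic, errorless two-party protocol and uniform inputs, $R_T$ is the size of the ideal region divided by the size of the induced rectangle, both restricted to $T$'s input. So $\PAR_T$ is then the average-case PAR with respect to a party defined in~\cite{FJS}. Jensen's inequality gives $L_T\le\log\PAR_T$. Our theorem assumes a bound on leakage and yields a bound on PAR.

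\begin{obs}\label{obs:dom}
If there are distributions $\nu(\cdot\mid x_T)$ such that $\Pr[V_T=v\mid x]\le K\nu(v\mid x_T)$ for all $v$ and $x$, then $\PAR_T\le K$.
\end{obs}
\begin{proof}
By Bayes' rule, $R_T\le K\nu(V_T\mid X_T)/\Pr[V_T\mid X_T,f(X)]$. Given $X_T$ and $f(X)$, the right side has expectation at most $K$.
\end{proof}

\subsection{Noisy Summation}

Let $\T=\mathbb R/\mathbb Z$. Distances in $\T^M$ are measured in the maximum metric.

\begin{definition}[Sum representations]
A \emph{sum representation} of $f$ of \emph{size} $M$ and \emph{error} $\epsilon$ consists of maps $\theta_i:\mathcal X_i\to\T^M$ and $\Psi:\T^M\to\{-1,1\}$ with the following property. With probability at least $1-\epsilon$, the map $\Psi$ equals $f(X)$ at every point within distance $1/M$ of $\theta_1(X_1)+\cdots+\theta_n(X_n)$.
\end{definition}

The size thus bounds both the number of sums and the precision needed. The next protocol combines secure summation~\cite{Benaloh} with distributed binomial noise~\cite{DKMMN}.

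\begin{prop}[The PAR of noisy summation]\label{prop:sum}
Suppose that $f$ has a sum representation of size $M$ and error $\epsilon\in(0,1)$, and let $Q=\lceil M\sqrt{2\ln(2M/\epsilon)}\rceil$. Then $f$ has a two-round protocol with error at most $2\epsilon$ such that, for every coalition $T$ and $h=n-|T|$,
\[
\PAR_T\le\bigl(1+Q\sqrt{n/h}\bigr)^M .
\]
\end{prop}
\begin{proof}
Let $q=nQ$. Party $i$ rounds $q\theta_i(x_i)$ to the nearest point of $\mathbb Z_q^M$ and adds an independent $\mathrm{Binomial}(n,1/2)$ variable to each coordinate. Call the result $y_i$. It splits $y_i$ into $n$ uniform additive shares and gives one to each party. Each party then announces the sum of the shares that it holds. Everyone obtains $\sum_iy_i$, subtracts $n^2/2$ from each coordinate, divides by $q$, and applies $\Psi$.

Rounding moves the argument of $\Psi$ by at most $n/(2q)\le1/(2M)$. By Hoeffding's inequality, the noise moves it by more than $1/(2M)$ with probability at most $2M\exp(-Q^2/(2M^2))\le\epsilon$. This bounds the error.

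The shares received by $T$ are uniform. Given these and $T$'s own inputs and coins, the honest announcements are uniform subject to their total. So $V_T$ can be sampled from $x_T$ and $y=\sum_{i\in S}y_i$. Each coordinate of $y$ contains $\mathrm{Binomial}(hn,1/2)$ noise. This distribution is unimodal with atoms of mass at most $(hn)^{-1/2}$, so it gives each residue modulo $q$ mass at most $1/q+(hn)^{-1/2}$. Hence
\[
\Pr[y\mid x]\le q^{-M}\bigl(1+Q\sqrt{n/h}\bigr)^M .
\]
Apply Observation~\ref{obs:dom}, with $\nu$ the view sampled from a uniform $y$.
\end{proof}

\section{The Zero-One Law: Upper Bounds on PARs}\label{sec:law}

\subsection{Statement of the Law}

\begin{thm}[The zero-one law for approximate privacy]\label{thm:main}
There is an absolute constant $c$ such that the following holds. Let $f$ be Boolean, let $\mu$ be a product distribution, and let $0<\epsilon<1$. Suppose that $f$ has a protocol with error at most $\epsilon$ and $L_T\le L$ for all coalitions with $|T|\le\lceil n/2\rceil$. Let $M=2^{c(L+1)^2/\epsilon^3}$. Then:
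\begin{enumerate}
\item $f$ has a sum representation of size at most $M$ and error at most $c\epsilon$.
\item $f$ has a two-round protocol with error at most $c\epsilon$ such that every coalition $T$ satisfies
\[
\PAR_T\le\Bigl(\frac{2n}{n-|T|}\Bigr)^M .
\]
\end{enumerate}
\end{thm}

For $A\subseteq[n]$, a function has \emph{rank at most $r$ across $A$} if it is a sum of $r$ functions of the form $u(x_A)v(x_{[n]\setminus A})$. Let $e^r_A(f)$ be the squared $L^2(\mu)$ distance from $f$ to the set of such functions. A \emph{random balanced cut} is a uniformly random set $A$ of size $\lfloor n/2\rfloor$. The law rests on the following theorem. Here and below, the constants in $O(\cdot)$ are absolute.

\begin{thm}[The structure theorem]\label{thm:structure}
Let $f$ be Boolean, let $\mu$ be a product distribution, and let $0<\epsilon<1$. Suppose that $\E\,e^r_A(f)\le\epsilon$ for a random balanced cut $A$. Then $f$ has a sum representation of error $O(\epsilon)$ and size
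\[
\exp\bigl(O(\epsilon^{-1}\log^2(2r/\epsilon))\bigr).
\]
\end{thm}

\subsection{From Leakage to Rank}

\begin{lem}\label{lem:rank}
Under the hypotheses of Theorem~\ref{thm:main}, there is an $r=2^{O((L+1)/\epsilon)}$ such that $e^r_A(f)\le21\epsilon$ whenever $|A|=\lfloor n/2\rfloor$.
\end{lem}
\begin{proof}
Let $B=[n]\setminus A$. Let $C_0$ consist of the messages between $A$ and $B$, and let $C$ be $C_0$ together with the output. Both $V_A$ and $V_B$ determine $C_0$. Because $X_A$ and $X_B$ are independent and $f$ is Boolean,
\[
I(X;C)\le1+I(X_A;C_0\mid X_B)+I(X_B;C_0\mid X_A)\le2L+3 .
\]
Given $C=c$, the input has density $\alpha_c(x_A)\beta_c(x_B)$ with respect to $\mu$, where $\alpha_c$ and $\beta_c$ are probability densities. If $o_c$ is the output, then the expected output on input $x$ is
\[
g(x)=\sum_c\Pr[C=c]\,o_c\,\alpha_c(x_A)\beta_c(x_B),
\]
and $\|f-g\|^2\le4\epsilon$.

Let $K=2^{(2L+4)/\epsilon}$. Obtain $g'$ from $g$ by replacing all values of $\alpha_c$ and $\beta_c$ that exceed $K$ by zero. The variable $\log\alpha_C(X_A)$ has mean $I(X_A;C)$. Its negative part has mean at most $1$, since $z\log(1/z)\le1$. By Markov's inequality, $\Pr[\alpha_C(X_A)>K]\le\epsilon$, and the same holds for $\beta$. Now $|g(x)-g'(x)|$ is at most the probability of one of these events given $x$, so $\|g-g'\|^2\le2\epsilon$.

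Each truncated density has norm at most $\sqrt K$, so the singular values of $g'$ across $A$ sum to at most $K$. Keeping the largest $r=\lceil K^2/\epsilon\rceil$ of them leaves squared error at most $K^2/r\le\epsilon$. In total, $e^r_A(f)\le3(4+2+1)\epsilon$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We may assume that $\epsilon$ is below a small absolute constant, since otherwise a constant output has error at most $c\epsilon$. Lemma~\ref{lem:rank} and Theorem~\ref{thm:structure} give a representation of size $M_0=2^{O((L+1)^2/\epsilon^3)}$ and error $O(\epsilon)$. Proposition~\ref{prop:sum} then gives a protocol with $\PAR_T\le(2Qn/h)^{M_0}\le(2n/h)^{M_0\log(2Q)}$. Both claims follow for large enough $c$.
\end{proof}

We can now characterize approximate privacy without an honest majority. Let $\mathcal F$ be a family of Boolean functions, each with its own number of parties and its own product distribution. Call a cost \emph{bounded on $\mathcal F$} if, for every $\epsilon>0$, all members of $\mathcal F$ can attain error $\epsilon$ within one common bound on that cost.

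\begin{cor}[A characterization of bounded PAR]\label{cor:char}
Fix $\frac12\le\alpha<1$. If one of the following is bounded on $\mathcal F$, then all are:
\begin{enumerate}
\item the leakage to coalitions of size at most $\lceil n/2\rceil$;
\item the average-case PAR with respect to coalitions of size at most $\lceil\alpha n\rceil$;
\item the largest distributional two-party communication complexity across a balanced cut;
\item the size of a sum representation.
\end{enumerate}
\end{cor}
\begin{proof}
Theorem~\ref{thm:main} shows that 1 implies 4. Proposition~\ref{prop:sum} shows that 4 implies 2, because $n/h\le2/(1-\alpha)$. Jensen's inequality shows that 2 implies 1. A deterministic $b$-bit protocol with error $\epsilon$ across $A$ gives $e^{2^b}_A(f)\le4\epsilon$, so 3 implies 4 by Theorem~\ref{thm:structure}. Finally, 4 implies 3, because one side can send its partial sum rounded to multiples of $1/M$.
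\end{proof}

\section{Low Rank Across Cuts: The Structure Theorem}\label{sec:structure}

Let $H_i$ be the complex space $L^2(\mu_i)$, and let $H_U=\bigotimes_{i\in U}H_i$ for $U\subseteq[n]$. Then $f$ is a unit vector of $H_{[n]}$. For $A\subseteq U$, we regard $v\in H_U$ as a matrix, in orthonormal bases, with rows for $H_A$ and columns for $H_{U\setminus A}$. We use the following notation.
\begin{itemize}
\item $\|v\|_A$ is the largest singular value of this matrix, and $e^r_A(v)$ is the sum of the squares of all but the $r$ largest. We omit $r$ when it is fixed.
\item $\rho_A(v)$ is the matrix times its adjoint. It has trace $\|v\|^2$ and operator norm $\|v\|_A^2$.
\item $\Pi^\lambda_A(v)$ is the projection of $H_A$ onto the left singular vectors with singular value above $\lambda$. If $\|v\|\le1$, its rank is at most $\lambda^{-2}$.
\item For $w\in H_A$, the vector $w^*v\in H_{U\setminus A}$ is the partial inner product.
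\end{itemize}
Operators on $H_A$ act on $H_U$ by tensoring with the identity. A \emph{$p$-random} subset contains each element independently with probability $p$.

\subsection{Combining Cuts}

\begin{obs}\label{obs:mono}
Let each $F_\omega$ be the tensor product of a linear map on $H_A$ and a linear map from $H_{U\setminus A}$ to some Hilbert space. If $\sum_\omega F_\omega^*F_\omega\preceq1$, then $\sum_\omega e_A(F_\omega v)\le e_A(v)$.
\end{obs}
\begin{proof}
If $g$ is a best rank-$r$ approximation of $v$, then each $F_\omega g$ has rank at most $r$, and $\sum_\omega\|F_\omega(v-g)\|^2\le\|v-g\|^2$.
\end{proof}

\begin{lem}[Intersecting two cuts]\label{lem:two}
If $A,A'\subseteq U$, $\|v\|\le1$, and $\|v\|_{A\cap A'}\le\lambda$, then
\[
\|v\|^2\le\tfrac32\bigl(e_A(v)+e_{A'}(v)\bigr)+\lambda r^{3/2}.
\]
\end{lem}
\begin{proof}
Truncate the singular value decompositions across $A$ and $A'$ to get
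\[
g=\sum_{a\le r}y_a\otimes z_a,\qquad g'=\sum_{b\le r}s_b\,y'_b\otimes z'_b .
\]
Here $z_a,y'_b,z'_b$ are unit vectors, $y_a=z_a^*v\in H_A$, and $\sum_bs_b\le\sqrt r$. The formula for $y_a$ shows that $\|y_a\|_{A\cap A'}\le\lambda$.

The two cuts divide $U$ into four parts. Each of $y_a,z_a,y'_b,z'_b$ is a matrix indexed by two of these parts. Up to transposes and conjugates, $\langle y_a\otimes z_a,y'_b\otimes z'_b\rangle$ is the trace of the product of the four matrices. The matrix $y_a$ has operator norm at most $\lambda$. The other three have Frobenius norm $1$, so their product has trace norm at most $1$. Therefore $|\langle g,g'\rangle|\le\lambda r^{3/2}$.

Put $u=v-g$ and $u'=v-g'$. Since $u\perp g$ and $u'\perp g'$,
\[
\operatorname{Re}\langle g,g'\rangle=\|v\|^2-\|u\|^2-\|u'\|^2+\operatorname{Re}\langle u,u'\rangle\ge\|v\|^2-\tfrac32\bigl(\|u\|^2+\|u'\|^2\bigr).\qedhere
\]
\end{proof}

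In the next lemma, the approximation error is not multiplied by the number of blocks.

\begin{lem}[Compressing many blocks]\label{lem:many}
Let $B_1,\dots,B_m\subseteq U$ be disjoint, let $\|v\|\le1$, and let $\Pi_j=\Pi^\lambda_{B_j}(v)$. Let $A$ be the union of a uniformly random subfamily of the blocks. Then
\[
\|v-\Pi_1\cdots\Pi_mv\|^2\le3\,\E\,e_A(v)+m\lambda r^{3/2}.
\]
\end{lem}
\begin{proof}
The projections $F_j=\Pi_1\cdots\Pi_{j-1}(1-\Pi_j)$ are mutually orthogonal, and the left side is $\sum_j\|F_jv\|^2$. Also $\|F_jv\|_{B_j}\le\lambda$. Apply Lemma~\ref{lem:two} to $F_jv$ with the sets $A\cup B_j$ and $(U\setminus A)\cup B_j$, whose intersection is $B_j$. The second set is the complement of $A\setminus B_j$. Averaging over $A$ therefore gives
\[
\|F_jv\|^2\le3\,\E\,e_A(F_jv)+\lambda r^{3/2}.
\]
Each $F_j$ is a tensor product across $A$. Sum over $j$ and use Observation~\ref{obs:mono}.
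\end{proof}

Call a random subset of $[n]$ \emph{symmetric} if its distribution is invariant under permutations of $[n]$.

\begin{lem}[Unbalanced cuts]\label{lem:unbalanced}
Under the hypothesis of Theorem~\ref{thm:structure}, every symmetric random set $B$ satisfies $\E\,e^{r'}_B(f)\le4\epsilon$, where $r'=\lceil r^3/\epsilon^2\rceil$.
\end{lem}
\begin{proof}
Passing to the complement when necessary, assume that $|B|\le\lfloor n/2\rfloor$. Extend $B$ by two disjoint random sets to obtain sets $A,A'$ of size $\lfloor n/2\rfloor$ with $A\cap A'=B$. Each is a random balanced cut. Let $\lambda=\epsilon r^{-3/2}$ and $v=(1-\Pi^\lambda_B(f))f$. By Lemma~\ref{lem:two} and Observation~\ref{obs:mono},
\[
e^{r'}_B(f)\le\|v\|^2\le\tfrac32\bigl(e^r_A(f)+e^r_{A'}(f)\bigr)+\epsilon.\qedhere
\]
\end{proof}

Replacing $(r,\epsilon)$ by $(r',4\epsilon)$ affects only the constants in Theorem~\ref{thm:structure}, which is trivial if $4\epsilon\ge1$. For the rest of this section we may therefore assume that
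\begin{equation}\label{eq:H}
\E\,e_A(f)\le\epsilon\quad\text{for every symmetric random set }A.
\end{equation}

\subsection{A Mixture in Which Small Blocks Factor Out}

For a unit vector $\psi\in H_\Delta$, define its \emph{impurity} by $\imp_p(\psi)=\E[1-\|\psi\|_B^2]$, where $B$ is a $p$-random subset of $\Delta$. This is the mean squared distance from $\psi$ to rank one across $B$.

\begin{lem}[Conditioning]\label{lem:mix}
There is a $p\le1/4$ with $1/p=\exp(O(\epsilon^{-1}\log^2(2r/\epsilon)))$ for which the following holds. One can choose at random a uniformly distributed set $\Delta\subseteq[n]$, together with unit vectors $\psi_\omega\in H_\Delta$ and probabilities $\pi_\omega$, so that:
\begin{enumerate}
\item $\rho_\Delta(f)=\sum_\omega\pi_\omega\psi_\omega\psi_\omega^*$;
\item $\sum_\omega\pi_\omega e_A(\psi_\omega)\le e_A(f)$ for every $A\subseteq\Delta$;
\item $\E\sum_\omega\pi_\omega\imp_p(\psi_\omega)\le31\epsilon$.
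\end{enumerate}
\end{lem}
\begin{proof}
Set
\[
J=\Bigl\lceil\frac{\ln(2r)}{\epsilon}\Bigr\rceil,\quad
\lambda=\frac{\epsilon}{Jr^{3/2}},\quad D=\lambda^{-2},\quad
K=\Bigl\lceil\frac{2J(2D)^{2J}\ln(5D^2)}{\epsilon^2}\Bigr\rceil,
\]
and let $N=2JK$ and $p=2/N$. This $p$ has the stated size.

\emph{Test vectors.} For each $B\subseteq[n]$, fix an orthonormal basis $u_1,\dots,u_d$ of the range of $\Pi^\lambda_B(f)$; here $d\le D$. The \emph{test vectors} of $B$ are
\[
w_{abc}=\frac{u_a+\mathrm i^c u_b}{\sqrt{8d}}\qquad(a,b\in[d],\ c\in\{0,1,2,3\}),
\]
labeled $(a,b,c)$, together with an orthonormal basis of the orthogonal complement, all labeled $\bot$. There are at most $5D^2$ labels. Direct calculation gives
\begin{equation}\label{eq:frame}
\sum_ww w^*=1,\qquad u_au_b^*=2d\sum_{c=0}^3\mathrm i^c\,w_{abc}w_{abc}^* .
\end{equation}

Assign each party independently and uniformly to one of $N$ possibly empty blocks, giving $\mathbf B=(B_1,\dots,B_N)$. Then choose test vectors $w_1,\dots,w_N$ of these blocks with probability $|\langle w_1\otimes\cdots\otimes w_N,f\rangle|^2$. By~\eqref{eq:frame} this is a probability distribution. Let $O_j$ be the label of $w_j$. The pairs $(B_j,O_j)$ are exchangeable.

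\emph{Removing correlations.} Let $\eta_t=H(O_{t+1}\mid\mathbf B,O_1,\dots,O_t)$, in nats. By exchangeability, $\eta_t$ is nonincreasing, and $\eta_0\le\ln(5D^2)$. Hence some $t\in\{0,J,\dots,(K-1)J\}$ has $\eta_t-\eta_{t+J}\le\ln(5D^2)/K$. Fix this $t$, and condition on $Y=(\mathbf B,O_1,\dots,O_t)$. The expected divergence of the joint law of $O_{t+1},\dots,O_{t+J}$ from the product of its marginals is
\[
\sum_{j=0}^{J-1}(\eta_t-\eta_{t+j})\le\frac{J\ln(5D^2)}{K}.
\]
By Pinsker's inequality, their expected $\ell_1$ distance is at most $\epsilon(2D)^{-J}$.

Let $B^*=B_{t+1}\cup\cdots\cup B_{t+J}$. Let $\sigma$ be the conditional expectation, given $Y$, of $\rho_{B^*}(v)/\|v\|^2$, where $v=(w_1\otimes\cdots\otimes w_t)^*f$. Let $\sigma_j$ be the partial trace of $\sigma$ onto $B_{t+j}$, and let $\tau=\sigma_1\otimes\cdots\otimes\sigma_J$. For $w=w_{t+1}\otimes\cdots\otimes w_{t+J}$, the joint law assigns probability $w^*\sigma w$, and the product of the marginals assigns $w^*\tau w$. Also, $\E[\sigma\mid\mathbf B]=\rho_{B^*}(f)$.

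Let $\Pi=\bigotimes_{j\le J}\Pi^\lambda_{B_{t+j}}(f)$. By~\eqref{eq:frame}, each entry of $\Pi(\sigma-\tau)\Pi$ in the chosen bases is a linear combination of the numbers $w^*(\sigma-\tau)w$ whose labels avoid $\bot$. The coefficients have modulus at most $(2D)^J$, and different entries use different tuples of labels. The trace norm is at most the sum of the moduli of the entries, so
\begin{equation}\label{eq:close}
\E\,\|\Pi(\sigma-\tau)\Pi\|_{\mathrm{tr}}\le\epsilon .
\end{equation}

\emph{Using low rank.} Let $\Lambda$ project $H_{B^*}$ onto the top $r$ left singular vectors of $f$ across $B^*$. By~\eqref{eq:H}, $\E\|f-\Lambda f\|^2\le\epsilon$. By Lemma~\ref{lem:many} and~\eqref{eq:H}, $\E\|f-\Pi f\|^2\le4\epsilon$. Moreover,
\[
1-\|\Lambda\Pi f\|^2=\|f-\Pi f\|^2+\|(1-\Lambda)\Pi f\|^2\le3\|f-\Pi f\|^2+2\|f-\Lambda f\|^2 .
\]
So $\E\tr(\Pi\Lambda\Pi\sigma)\ge1-14\epsilon$, and~\eqref{eq:close} gives $\E\tr(\Pi\Lambda\Pi\tau)\ge1-15\epsilon$. The operator $\Pi\Lambda\Pi$ lies between $0$ and $1$ and has rank at most $r$. Hence
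\[
\tr(\Pi\Lambda\Pi\tau)\le\min\Bigl\{1,\ r\prod_j\|\sigma_j\|\Bigr\},
\]
where $\|\sigma_j\|$ is the operator norm. With probability at least $1-30\epsilon$ the left side is at least $1/2$, and then $\sum_j(1-\|\sigma_j\|)\le\ln(2r)\le\epsilon J$. By exchangeability, $\E[1-\|\sigma_j\|]\le31\epsilon$ for each $j$. The same bound holds for the corresponding operator $\sigma'$ on the block $B_N$.

\emph{The mixture.} Let $\Delta=B_{N/2+1}\cup\cdots\cup B_N$. For each tuple $\omega=(w_1,\dots,w_{N/2})$ of positive probability, write
\[
(w_1\otimes\cdots\otimes w_{N/2})^*f=\sqrt{\pi_\omega}\,\psi_\omega
\]
with $\psi_\omega$ a unit vector. Claims 1 and 2 follow from~\eqref{eq:frame} and Observation~\ref{obs:mono}. Since $t\le N/2$, we have $\sigma'=\E[\rho_{B_N}(\psi_\omega)\mid Y]$. Convexity of the norm gives $\E\|\psi_\omega\|^2_{B_N}\ge1-31\epsilon$. Given $B_1,\dots,B_{N/2}$ and $\omega$, the block $B_N$ is a $p$-random subset of $\Delta$. This proves claim~3.
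\end{proof}

\subsection{Vectors of Small Impurity}

\begin{lem}[The product test~\cite{HarM,SW}]\label{lem:test}
Let $\psi\in H_\Delta$ be a unit vector, and let $B\subseteq\Delta$. There are unit vectors $\chi_i\in H_i$ such that $\chi=\bigotimes_{i\in B}\chi_i$ satisfies
\[
1-\|\chi^*\psi\|^2\le8\,\E\bigl[1-\|\psi\|_A^2\bigr],
\]
where $A$ is a uniformly random subset of $B$.
\end{lem}
\begin{proof}
On $H_\Delta\otimes H_\Delta$, let $P_i$ be the average of the identity and the operator that swaps the two copies of $H_i$. These are commuting projections. With $P_B=\prod_{i\in B}P_i$, expanding the product gives
\[
F_B(\psi):=\|(1-P_B)(\psi\otimes\psi)\|^2=1-\E\tr\rho_A(\psi)^2\le2\,\E\bigl[1-\|\psi\|_A^2\bigr].
\]
Pick $i\in B$. Let $\chi_i$ be a top eigenvector of $\rho_{\{i\}}(\psi)$, with eigenvalue $a$, and let $\psi'=\chi_i^*\psi/\sqrt a$. We have $1-P_B=(1-P_i)+P_i(1-P_{B\setminus\{i\}})$, and the range of $P_i$ contains $\chi_i\otimes\chi_i$. Since $\tr\rho_{\{i\}}(\psi)^2\le a$,
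\[
F_B(\psi)\ge\tfrac12(1-a)+a^2F_{B\setminus\{i\}}(\psi').
\]
Continue with $\psi'$ until $B$ is exhausted. Let $z_j$ be the product of the first $j$ eigenvalues obtained, so that $z_0=1$ and the last value is $z=\|\chi^*\psi\|^2$. Then
\[
F_B(\psi)\ge\tfrac12\sum_jz_{j-1}(z_{j-1}-z_j)\ge\tfrac14\sum_j(z_{j-1}^2-z_j^2)\ge\tfrac14(1-z).\qedhere
\]
\end{proof}

The vectors $\chi_i$ depend on $B$. We next replace them by a single choice. Given unit vectors $\phi_i\in H_i$ for $i\in\Delta$, the \emph{defect set} of $\psi$ is the random set $Z\subseteq\Delta$ with
\[
\Pr[Z=z]=\Bigl\|\prod_{i\in z}(1-\phi_i\phi_i^*)\prod_{i\in\Delta\setminus z}\phi_i\phi_i^*\ \psi\Bigr\|^2 .
\]

\begin{lem}[A common product vector]\label{lem:common}
Let $p\le1/4$, let $\psi\in H_\Delta$ be a unit vector, and let $\iota=\imp_p(\psi)$. There are unit vectors $\phi_i$ for which
\[
\Pr\bigl[|Z|>3/(\epsilon p^2)\bigr]=O(\iota+\epsilon).
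\]
\end{lem}
\begin{proof}
We may assume that $\iota\le1/320$. For each $B\subseteq\Delta$, let $\chi^B=\bigotimes_{i\in B}\chi^B_i$ be given by Lemma~\ref{lem:test}, and put $\ell(B)=1-\|(\chi^B)^*\psi\|^2$. Let $B$ be $q$-random with $q=2p$. Then $\E\,\ell(B)\le8\iota$. Call $B$ \emph{good} if $\ell(B)\le1/10$. It is not good with probability at most $80\iota\le1/4$.

For unit vectors, write $d(u,v)=1-|\langle u,v\rangle|^2$. Suppose that $B$ and $\tilde B$ are good, and let $u,v$ be the products of $\chi^B_i$ and of $\chi^{\tilde B}_i$ over $i\in B\cap\tilde B$. Both $\|u^*\psi\|^2$ and $\|v^*\psi\|^2$ are at least $0.9$. The norm of $uu^*+vv^*$ is $1+|\langle u,v\rangle|$, so $|\langle u,v\rangle|\ge0.8$. It follows that
\begin{equation}\label{eq:agree}
\sum_{i\in B\cap\tilde B}d(\chi_i^B,\chi_i^{\tilde B})\le\ln(1/0.64)<\tfrac12 .
\end{equation}

Call $i$ \emph{exceptional} if $\Pr[B\text{ good}\mid i\in B]<1/2$. The functions $(\mathbf 1_{i\in B}-q)/\sqrt{q(1-q)}$ are orthonormal with mean zero. For exceptional $i$, the squared inner product of this function with $\mathbf 1_{B\text{ good}}$ is at least $q/16$. An indicator has variance at most $1/4$, so by Bessel's inequality there are at most $4/q$ exceptional parties.

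For exceptional $i$, choose $\phi_i$ arbitrarily. For other $i$, draw a $q$-random $\tilde B$ conditioned on being good and containing $i$, and set $\phi_i=\chi_i^{\tilde B}$. The conditioning event has probability at least $q/2$. By~\eqref{eq:agree}, some outcome of these choices satisfies
\[
\E\Bigl[\mathbf 1_{B\text{ good}}\sum_{i\in B}d(\chi_i^B,\phi_i)\Bigr]\le q\cdot\frac4q+\frac2q\cdot\frac12\le\frac5q .
\]

Let $B'$ be a $\kappa$-random subset of $B$, with $\kappa=\epsilon q/10$. Let $u,v$ now be the products of $\chi_i^B$ and of $\phi_i$ over $i\in B'$. For fixed $B$ and $B'$,
\[
\Pr[Z\cap B'\ne\emptyset]=\|(1-vv^*)\psi\|^2\le2\|(1-uu^*)\psi\|^2+2d(u,v).
\]
The right side is at most $2\ell(B)+2\sum_{i\in B'}d(\chi_i^B,\phi_i)$. Using this for good $B$ and averaging,
\[
\E\bigl[1-(1-\kappa q)^{|Z|}\bigr]\le80\iota+16\iota+10\kappa/q=96\iota+\epsilon .
\]
Since $\kappa q=0.4\,\epsilon p^2$, the quantity in brackets exceeds $1/2$ when $|Z|>3/(\epsilon p^2)$.
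\end{proof}

\subsection{From Products to Sums}

\begin{definition}[Readable functions]
A complex function $g$ of $x_U$ is \emph{$\delta$-readable} if there are maps $\theta_i:\mathcal X_i\to\T^2$ and $\Psi:\T^2\to\mathbb C$ with the following property. With probability at least $1-\delta$, the map $\Psi$ equals $g(X_U)$ at every point within distance $\delta^6$ of $\sum_{i\in U}\theta_i(X_i)$.
\end{definition}

\begin{lem}[Reading a product]\label{lem:read}
Let $1/\delta$ be an integer larger than a suitable absolute constant. For every product $\Phi=\prod_{i\in U}\phi_i(x_i)$ of unit vectors, there is a $\delta$-readable function $\hat\Phi$ of $x_U$ with $|\hat\Phi-\Phi|\le\delta$ everywhere.
\end{lem}
\begin{proof}
If $\E|\Phi|\le\delta^2$, then $|\Phi|\le\delta$ with probability at least $1-\delta$. Take $\Psi=0$, and let $\hat\Phi$ be $0$ on this event and $\Phi$ elsewhere.

Otherwise $\prod_i\E|\phi_i|>\delta^2$. With $\ell=\ln(1/\delta)$, this gives
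\[
\sum_i\E(|\phi_i|-1)^2=2\sum_i(1-\E|\phi_i|)\le4\ell .
\]
Let $a_i=\max\{|\phi_i|,\delta^4\}$ and $W=\sum_i\ln a_i$. Since $|\ln a_i|\le8\ell\,\bigl||\phi_i|-1\bigr|$, the variance of $W$ is $O(\ell^3)$. The probabilities $b_i=\Pr[|\phi_i|<\delta^4]$ sum to at most $16\ell$. We have $e^W\ge|\Phi|$, with equality unless some $|\phi_i|<\delta^4$. Hence
\[
\E(e^W-|\Phi|)^2\le\sum_i\delta^8b_i\prod_{j\ne i}(1+\delta^8b_j)=O(\delta^8\ell).
\]

Set $\theta_i=(\frac\delta4\ln a_i,\frac1{2\pi}\arg\phi_i)$ modulo $1$, with $\arg0=0$. Cut $\T^2$ into squares of side $\delta^4$ by a randomly shifted grid. Call an input \emph{typical} if
\[
|W-\E W|\le1/\delta,\qquad|\Phi|\le1/\delta,\qquad e^W-|\Phi|\le\delta^2,
\]
and $\sum_i\theta_i$ is farther than $\delta^6$ from the grid lines. For some shift, the atypical inputs have probability $O(\delta^2\ell^3)\le\delta$.

For two typical inputs in the same square, the values of $W$ differ by at most $4\delta^3$, and the total arguments differ by at most $2\pi\delta^4$ modulo $2\pi$. So the values of $\Phi$ differ by $O(\delta^2)\le\delta$. On each square that contains a typical input, let $\Psi$ be the value of $\Phi$ at one such input. Let $\hat\Phi$ be $\Psi(\sum_i\theta_i)$ on typical inputs and $\Phi$ elsewhere.
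\end{proof}

We now fix the remaining parameters. With $p$ from Lemma~\ref{lem:mix}, let
\[
m=\Bigl\lceil\frac{9}{\epsilon^3p^4}\Bigr\rceil,\qquad
\lambda_1=\frac{\epsilon}{mr^{3/2}},\qquad D_1=\lambda_1^{-2},\qquad
s=\Bigl\lceil\frac r\epsilon\Bigr\rceil .
\]
Let $1/\delta$ be the least integer that is at least $100sm^2D_1/\epsilon$ and large enough for Lemma~\ref{lem:read}. Then $1/\delta=\exp(O(\epsilon^{-1}\log^2(2r/\epsilon)))$.

For $\Delta\subseteq[n]$, assign each element independently and uniformly to one of $m$ blocks $C_1,\dots,C_m$. Let $A_\Delta$ be the union of a uniformly random subfamily of these blocks.

\begin{lem}[Approximating one vector of the mixture]\label{lem:one}
For each unit vector $\psi\in H_\Delta$, there is a $\hat\psi\in H_\Delta$ that is determined by the values of at most $m(D_1+1)$ $\delta$-readable functions and satisfies
\[
\|\psi-\hat\psi\|^2=O\bigl(\imp_p(\psi)+\E\,e_{A_\Delta}(\psi)+\epsilon\bigr).
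\]
\end{lem}
\begin{proof}
Take the $\phi_i$ from Lemma~\ref{lem:common}, and let $\Phi_j=\bigotimes_{i\in C_j}\phi_i$. Let $E_j$ project $H_{C_j}$ onto the vectors with at most one defect, namely those of the form
\begin{equation}\label{eq:tangent}
w=\alpha\Phi_j+\sum_{i\in C_j}u_i\otimes\bigotimes_{l\in C_j\setminus\{i\}}\phi_l,\qquad u_i\perp\phi_i .
\end{equation}
Put $v=E_1\cdots E_m\psi$. Then $\|\psi-v\|^2$ is the probability that two elements of $Z$ lie in the same block. A set of at most $3/(\epsilon p^2)$ elements has such a pair with probability at most $\epsilon$ over the partition. So $\E\|\psi-v\|^2=O(\imp_p(\psi)+\epsilon)$.

Let $\Pi_j=\Pi^{\lambda_1}_{C_j}(v)$. Its range $W_j$ has dimension at most $D_1$ and lies in the range of $E_j$. Put $v'=\Pi_1\cdots\Pi_mv$. By Lemma~\ref{lem:many} and Observation~\ref{obs:mono},
\[
\E\|v-v'\|^2\le3\,\E\,e_{A_\Delta}(\psi)+\epsilon .
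\]
Fix a partition for which $\|\psi-v'\|^2$ is at most its expectation.

Choose an orthonormal basis of $W_j$, and write a basis vector $w$ as in~\eqref{eq:tangent}, so that $|\alpha|^2+\sum_i\|u_i\|^2=1$. With $\gamma=\sqrt\delta$, write $\bigotimes_{i\in C_j}(\phi_i+\gamma u_i)=\beta\Phi_w$, where $\Phi_w$ is a product of unit vectors and $1\le\beta\le2$. The terms of this product of degree at least two in $\gamma$ have total squared norm at most $e^{\gamma^2}-1-\gamma^2\le\gamma^4$. Hence $w$ is within $\gamma$ of $\alpha\Phi_j+(\beta\Phi_w-\Phi_j)/\gamma$. Using Lemma~\ref{lem:read}, define
\[
\hat w=\alpha\hat\Phi_j+(\beta\hat\Phi_w-\hat\Phi_j)/\gamma .
\]
Then $\|w-\hat w\|\le5\sqrt\delta$.

The linear map $G_j:W_j\to H_{C_j}$ that sends each $w$ to $\hat w$ differs from the inclusion by at most $5\sqrt{\delta D_1}\le\sqrt\epsilon/(2m)$ in operator norm. So $\hat\psi=(G_1\otimes\cdots\otimes G_m)v'$ is within $e^{\sqrt\epsilon/2}-1\le\sqrt\epsilon$ of $v'$. It is a polynomial in the functions $\hat\Phi_j$ and $\hat\Phi_w$.
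\end{proof}

\subsection{Completing the Proof}

The mixture may contain very many vectors. Because $\rho_\Delta(f)$ is close to rank $r$, a small sample of them suffices.

\begin{proof}[Proof of Theorem~\ref{thm:structure}]
Take the mixture of Lemma~\ref{lem:mix}, and apply Lemma~\ref{lem:one} to each $\psi_\omega$. Let $\zeta=\sum_\omega\pi_\omega\|\psi_\omega-\hat\psi_\omega\|^2$. Since $\Delta$ is uniform, $A_\Delta$ is symmetric. Claims 2 and 3 of Lemma~\ref{lem:mix} and~\eqref{eq:H} give $\E\,\zeta=O(\epsilon)$.

Fix the mixture for now. Draw $s$ independent samples $\psi_1,\dots,\psi_s$ from it, with approximations $\hat\psi_1,\dots,\hat\psi_s$. Let $\Lambda$ project onto the top $r$ eigenvectors of $\rho_\Delta(f)$, and put $y_j=\hat\psi_j-\Lambda\psi_j$. By claim 1, $\E\|y_j\|^2\le2\zeta+2e_\Delta(f)$.

Let $G$ be the orthogonal projection of $\mathbb C^s$ onto $\{a:\sum_la_l\Lambda\psi_l=0\}$. This subspace has codimension at most $r$, so at most $2r$ indices have $G_{jj}<1/2$. For each $j$, let
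\[
z_j=\sum_lG_{lj}\hat\psi_l=\sum_lG_{lj}y_l .
\]
Because $G$ is a projection, $\sum_j\|z_j\|^2\le\sum_l\|y_l\|^2$. If $G_{jj}\ge1/2$, then $\hat\psi_j$ is within $2\|z_j\|$ of the span of the other $\hat\psi_l$. The squared distance from $\psi_j$ to that span is then at most $2\|\psi_j-\hat\psi_j\|^2+8\|z_j\|^2$. For the remaining indices it is at most $1$.

Let $Q_\Delta$ project onto the span of $\hat\psi_1,\dots,\hat\psi_{s-1}$. Averaging over $j$ and using claim 1 for the independent sample $\psi_s$,
\[
\E\|f-Q_\Delta f\|^2=\E\|\psi_s-Q_\Delta\psi_s\|^2\le\frac{2r}{s}+18\zeta+16e_\Delta(f).
\]
Over the choice of $\Delta$ and the mixture, the right side has mean $O(\epsilon)$. For each set $\Delta$, fix a choice of $Q_\Delta$ that does at least as well as its conditional mean. The complement $\bar\Delta$ of a uniform set is uniform, so some $\Delta$ satisfies
\[
\|f-Q_\Delta Q_{\bar\Delta}f\|^2\le\|f-Q_\Delta f\|^2+\|f-Q_{\bar\Delta}f\|^2=O(\epsilon).
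\]

The function $g=Q_\Delta Q_{\bar\Delta}f$ is determined by the values of at most $2sm(D_1+1)\le\epsilon/\delta$ readable functions. The sign of $\operatorname{Re}g$ differs from $f$ with probability at most $\|f-g\|^2$. Concatenate the maps $\theta_i$ of all these readable functions. Let $\Psi$ decode each of their values and return the corresponding sign of $\operatorname{Re}g$, or $1$ if no input has those values. Except with probability $\epsilon$, all values are decoded correctly at every point within $\delta^6$ of the true sum. Padding with zero coordinates gives a sum representation of size $\delta^{-6}$ and error $O(\epsilon)$.
\end{proof}

\section{Limits of the Law: Lower Bounds on PARs}\label{sec:lower}

\subsection{Few Honest Parties}

Let $q=2^k\ge n$, let the inputs be uniform in $\mathbb Z_q$, and let $f(x)=1$ exactly when $\sum_ix_i\bmod q$ is less than $q/2$. The single sum $(\frac12+\sum_ix_i)/q$ gives a representation of size $M$ and error at most $8/M$, for every $M$. So, at each fixed error, the PAR against half of the parties is bounded independently of $n$ and $k$.

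\begin{prop}[A lower bound for large coalitions]
Let $1\le h\le n/2$. Every protocol for this $f$ with error at most $1/8$ has a coalition $T$ with $|T|\le n-h$ and
\[
L_T\ge\tfrac1{64}\log(n/h)-O(1).
\]
In particular, $\PAR_T=\Omega((n/h)^{1/64})$.
\end{prop}
\begin{proof}
Partition the parties into $m=\lfloor n/h\rfloor$ blocks of size at least $h$. Let $Y_j$ be the sum of the inputs in block $j$, and let $Y=\sum_jY_j$. Let $C$ consist of the output $o$ and all messages between blocks. Put $a_j=|\E[e^{2\pi\mathrm iY_j/q}\mid C]|$.

The variable $u=\sin(2\pi(Y+\frac12)/q)$ satisfies $\E[fu]=\E|u|\ge\E u^2\ge1/2$. Hence $\E[ou]\ge1/4$. The $Y_j$ are independent given $C$, so $\E\prod_ja_j\ge1/4$. Thus $\prod_ja_j\ge1/8$ with probability at least $1/8$, and in that event at least half of the indices have $1-a_j\le6/m$.

For such an index, Markov's inequality shows that $Y_j$ lies with conditional probability at least $1/2$ in an arc of uniform measure $O(m^{-1/2})$. Its divergence from the uniform distribution is then at least $\frac14\log m-O(1)$. Averaging, some $j$ has $I(Y_j;C)\ge\frac1{64}\log m-O(1)$. The complement $T$ of block $j$ sees all messages between blocks, so $I(Y_j;C)\le L_T+2$.
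\end{proof}

\subsection{The Number of Sums}

\begin{prop}[A lower bound on the size of representations]
For every integer $L\ge2$, some Boolean function of uniform bits has an errorless protocol with leakage at most $L$ to every coalition, while each of its sum representations with error at most $1/4$ has size $\Omega(2^L/L)$.
\end{prop}
\begin{proof}
Let $L-1$ parties hold the bits of an address, let $2^{L-1}$ parties hold the bits of a table, and let $f$ be the addressed bit. Announcing the address and that bit leaks at most $L$ bits.

Take a representation of size $M$, and round the table holders' partial sum to multiples of $1/M$. The result has at most $M\log M$ bits of entropy and predicts a random entry of the table with probability at least $3/4$. The entries are independent, so Fano's inequality gives $M\log M=\Omega(2^L)$.
\end{proof}

\subsection{Correlated Inputs}\label{ssec:correlated}

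We use the following theorem of Hirt and Maurer~\cite{HM}. If no two members of a family of coalitions together cover $[n]$, then every function has an errorless protocol in which the distribution of each member's view depends only on its own inputs and the output.

\begin{prop}[A gap at every threshold]
Let $\lceil n/2\rceil\le t\le n-2$. There are a Boolean function of $k$-bit inputs and a correlated input distribution with the following properties. Some errorless protocol has $\PAR_T=1$ whenever $|T|\le t$. Every protocol with error at most $1/50$ has $L_T\ge\Omega(k)-O(1)$ for some coalition with $|T|\le t+1$.
\end{prop}
\begin{proof}
Let $A=\{1,\dots,n-t-1\}$ and $B=[n]\setminus A$, so that $A\ne\emptyset$ and $|B|=t+1$. All parties in $A$ hold one uniform string $y\in\{0,1\}^k$, and all parties in $B$ hold an independent uniform string $z$. Let $f(x)=(-1)^{\langle x_1,x_n\rangle}$.

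A coalition that meets both $A$ and $B$ already knows the whole input, so its PAR is $1$. Any other coalition of size at most $t$ is a subset of $A$ or a proper subset of $B$. No two of these cover $[n]$, so the theorem of Hirt and Maurer gives the first claim.

For the second, both $A$ and $B$ have size at most $t+1$. Regard them as two parties with independent inputs $y$ and $z$, and let $L=\max\{L_A,L_B\}$. By Lemma~\ref{lem:rank}, $f$ is within squared distance $21/50$ of rank $2^{O(L+1)}$. Its $2^k$ singular values are all equal, so this rank is at least $2^{k-1}$.
\end{proof}

\section{Discussion and Future Directions}\label{sec:discussion}

\subsection{Other Measures of Privacy}

By Corollary~\ref{cor:char}, the class of functions with bounded loss of privacy is the same whether loss is measured by PAR or by information. For Boolean functions of independent inputs, a designer who accepts a small error therefore needs no protocols beyond noisy summation to achieve bounded loss, although other protocols may achieve much smaller bounds. Theorem~\ref{thm:main} also applies when the loss grows slowly. For fixed $\epsilon$, leakage $o(\sqrt{\log n})$ to half of the parties implies leakage $n^{o(1)}$ to every coalition, at error $O(\epsilon)$.

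\subsection{Open Questions}

\begin{itemize}
\item Can adaptively chosen sums reduce the leakage to all coalitions to a polynomial in $L$, $1/\epsilon$, and $\log(2n/h)$? The address function rules this out only for a single sum representation.
\item For fixed $\epsilon$, the size needed in Theorem~\ref{thm:main} lies between $2^{\Omega(L)}$ and $2^{O(L^2)}$. Which exponent is right?
\item Can the error $O(\epsilon)$ be replaced by $\epsilon+\delta$, with a size that depends on $\delta$?
\item How much dependence among the inputs does the law tolerate?
\item Auctions have many possible outcomes, and for large ranges the law fails even under perfect privacy~\cite{CGK}. Is there a structure theorem for bounded PAR in that setting?
\end{itemize}

\end{document}
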